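\documentclass[draftclsnofoot,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{Interference Channel with State Information:\\
A Correction and a Short Achievability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the two-user discrete memoryless interference
channel whose i.i.d.\ state is available non-causally to both transmitters.
Zhang, Jiang, and Cui stated two achievable rate regions for it, based on
simultaneous and on superposition encoding. We show that both statements are
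false as printed. In each, the two bounds on a single private rate contain a
surplus term $I(U_1;U_2|Q)$, and no positive fraction of this term can be kept
in general. We then give one short proof that both regions are achievable once
the term is removed from these two bounds, with every other inequality
unchanged. The proof consists of an elementary integral, a union bound, and
the weak law of large numbers. It uses no covering, packing, or Markov lemma,
and no binning rates.
\end{abstract}

\section{Introduction}
In an interference channel (IC), two transmitters share a medium, and each
receiver wants the message of only one of them. Han and Kobayashi~\cite{hk}
obtained the classical inner bound by dividing each message into a public and a
private part. Chong, Motani, Garg, and El~Gamal~\cite{cmg} shortened its
description, using the fact that a receiver need not identify the interfering
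public word uniquely. Kolte, \"Ozg\"ur, and Permuter~\cite{kop} later reached
the same region with public codebooks that carry no message, and applied their
scheme to a Z-interference channel with state.

For a single link whose state is known in advance to the transmitter, the
capacity was found by Gel'fand and Pinsker~\cite{gp}. Zhang, Jiang, and
Cui~\cite{zjc} combined that coding method with rate splitting for the IC with
state known at both transmitters. Their main results are two regions for the
discrete memoryless (DM) case~\cite[Theorems 1 and 2]{zjc}, each derived from
two encoding and fifteen decoding error events per user. All our references
are to the arXiv text of~\cite{zjc}.

The difficulty in this problem is that codewords are \emph{selected} to match a
common state. A proof by typicality~\cite{egk} must show that suitable words
exist and that the words chosen by different encoders are jointly typical. It
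must also control the dependence between the channel output and the words that
were not chosen; see Minero, Lim, and Kim~\cite{mlk} and, for general networks,
Lee and Chung~\cite{lc}. Proofs by random binning or hashing~\cite{osrb,mur}
instead compare the code with an auxiliary source code. Closest to our approach
is selection by exponential random variables, used by Li and
El~Gamal~\cite{sfrl} and by Li and Anantharam~\cite{pml}, under which the
chosen word has exactly the desired law. Liu and Li~\cite{ll} extended it to
non-unique decoding. They use the generalized Poisson matching lemma, a
refinement lemma built on it, and a sequence of soft decoding steps.

Our aim is a simpler proof of the two theorems of~\cite{zjc}. They cannot be
proved as printed, because they assign the rate pair $(1,1)$ to a channel of
sum capacity $1$. We therefore prove them with a correction to two of their
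inequalities, and show that this correction cannot be scaled down. The
corrected region has the form one expects from general results such
as~\cite{lc}; our contributions are the counterexample and the proof.

The proof takes exponential selection from~\cite{sfrl,pml}, and the
message-free public codebook, with its four error patterns, from~\cite{kop}.
The step that shortens it is to let the decoder discard every word whose
exponential variable exceeds a fixed threshold. The selected words almost
always survive. Any other word survives with probability at most the threshold,
even conditionally on the transmission. What remains is a counting argument of
Slepian--Wolf type~\cite{cover}, so no matching lemma, soft decoding, or
approximation of distributions is needed.

Section~\ref{sec_model} fixes the model, and Section~\ref{sec_region} states
the coding theorem. Section~\ref{sec_zjc} gives the counterexample and deduces
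the corrected theorems of~\cite{zjc}. Section~\ref{sec_conclusion} concludes,
and the Appendix contains the whole proof of the coding theorem.

\section{Channel Model}\label{sec_model}
All alphabets are finite, and logarithms are to base $2$. We write
$[M]=\{1,\dots,M\}$ and $x^+=\max\{x,0\}$. The index $j\in\{1,2\}$ denotes one
user, and $k=3-j$ the other.

The channel is memoryless with transition law $p(y_1,y_2|x_1,x_2,s)$, and the
state sequence is i.i.d.\ with law $p(s)$. In an $(M_1,M_2,n)$ code, encoder
$j$ is a map $[M_j]\times\mathcal S^n\to\mathcal X_j^n$, and decoder $j$ is a
map $\mathcal Y_j^n\to[M_j]$. The messages are uniform and independent of each
other and of the state. An error occurs if either decoder is wrong.

\begin{Definition}
A non-negative pair $(R_1,R_2)$ is achievable if, for every $\eta>0$ and all
large $n$, some $(M_1,M_2,n)$ code has error probability at most $\eta$ and
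satisfies $\frac1n\log M_j\ge R_j-\eta$ for $j=1,2$.
\end{Definition}

The slack in the rates is the customary closure convention. It is left implicit
in~\cite{zjc}, where the regions are given by non-strict inequalities. Our
counterexample is valid with or without it.

\section{Achievable Rate Region for the DM Interference Channel with State
Information}\label{sec_region}
Consider auxiliary random variables with joint law
\begin{equation}\label{eq_law}
p(q)\,p(s)\,p(u_1,v_1|s,q)\,p(u_2,v_2|s,q),
\end{equation}
and inputs $X_j=F_j(U_j,V_j,S,Q)$ for arbitrary functions $F_j$. Here $Q$
provides time sharing, $U_j$ is public, and $V_j$ is private. For
$J\subseteq\{1,2\}$, let $U_J=(U_i)_{i\in J}$ and $J^c=\{1,2\}\setminus J$, and
define
\begin{equation}\label{eq_phi}
\Phi_j(J)=H(V_j|U_j,S,Q)+\sum_{i\in J}H(U_i|S,Q)-H(V_j,U_J|U_{J^c},Y_j,Q).
\end{equation}

\begin{Theorem}\label{thm_main}
Fix a law \eqref{eq_law} and functions $F_1,F_2$. Let $R_{10},R_{20}\ge0$ and
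$R_{11},R_{22}\in\mathbb R$ satisfy
\begin{equation}\label{eq_main}
R_{jj}+\sum_{i\in J}R_{i0}\le\Phi_j(J)
\qquad\text{for } j=1,2 \text{ and all } J\subseteq\{1,2\}.
\end{equation}
Then $\big((R_{10}+R_{11})^+,(R_{20}+R_{22})^+\big)$ is achievable for the
channel of Section~\ref{sec_model}.
\end{Theorem}

\begin{Remark}
The proof, given in the Appendix, runs as follows. Every possible word receives
a random mark. The encoders use the marks to sample exactly
from~\eqref{eq_law}, in a way that favors small marks. Each decoder outputs the
most probable combination of words with small marks. The set $J$ records which
public words are wrong in a competing combination.
\end{Remark}

\begin{Remark}
Since the messages are not split, $R_{jj}$ may be negative. It appears in all
four inequalities of receiver $j$, so lowering it makes all four strict.
Degenerate boundary points, such as those with $R_{jj}=\Phi_j(\emptyset)=0$,
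therefore need no separate argument.
\end{Remark}

The region can also be written in terms of $(R_1,R_2)$ alone. Put
\[
a_j=\Phi_j(\emptyset),\qquad d_j=\Phi_j(\{j\}),\qquad
e_j=\Phi_j(\{k\}),\qquad g_j=\Phi_j(\{1,2\}).
\]

\begin{Corollary}\label{cor_explicit}
For a fixed law \eqref{eq_law} and functions $F_1,F_2$, a non-negative pair
$(R_1,R_2)$ is achievable if, for $j=1,2$,
\begin{align*}
R_j&\le\min\{d_j,\ g_j\},\\
R_1+R_2&\le\min\{a_j+g_k,\ e_j+g_k,\ e_1+e_2\},\\
2R_j+R_k&\le a_j+g_j+e_k.
\end{align*}
\end{Corollary}
\begin{proof}
Set $R_{jj}=R_j-R_{j0}$. Theorem~\ref{thm_main} then requires $R_j\le d_j$ and
\[
R_{j0}\in K_j=[(R_j-a_j)^+,\ g_k-R_k],\qquad
R_{10}-R_{20}\in K_0=[R_1-e_1,\ e_2-R_2].
\]
The bounds $R_k\le g_k$, $R_1+R_2\le a_j+g_k$, and $R_1+R_2\le e_1+e_2$ make
the three intervals non-empty. The interval of differences $K_1-K_2$ meets
$K_0$ exactly when $(R_j-a_j)^+-(g_j-R_j)\le e_k-R_k$ for $j=1,2$. This is what
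the bounds $R_1+R_2\le e_k+g_j$ and $2R_j+R_k\le a_j+g_j+e_k$ say.
\end{proof}

\section{The Simultaneous and Superposition Encoding Regions}\label{sec_zjc}
In this section, we compare Theorem~\ref{thm_main} with the two theorems
of~\cite{zjc}. Each of them asserts that $(R_{10}+R_{11},R_{20}+R_{22})$ is
achievable for all non-negative tuples satisfying a list of inequalities. We
write
\[
\Delta=I(U_1;U_2|Q).
\]

\subsection{The Printed Inequalities}
\emph{Superposition encoding} \cite[Theorem 2, (21)--(28)]{zjc}. The law is
\eqref{eq_law}, and the inequalities are, for $j=1,2$ and $J\subseteq\{1,2\}$,
\begin{multline}\label{eq_sup}
R_{jj}+\sum_{i\in J}R_{i0}\le I(U_j,V_j;U_k|Q)+I(V_j,U_J;Y_j|U_{J^c},Q)\\
-I(V_j;S|U_j,Q)-\sum_{i\in J}I(U_i;S|Q).
\end{multline}
With the conditioning on $Q$ suppressed, the right side minus $\Phi_j(J)$ is
\[
I(U_j,V_j;U_k)+H(V_j,U_J|U_{J^c})-H(V_j|U_j)-\sum_{i\in J}H(U_i)
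=\sum_{i\in J^c}H(U_i)-H(U_{J^c}),
\]
because $I(U_j,V_j;U_k)=H(U_1)+H(U_2)+H(V_j|U_j)-H(U_1,U_2,V_j)$. The
difference equals $\Delta$ for $J=\emptyset$ and vanishes otherwise. Hence
\eqref{eq_sup} reads
\begin{equation}\label{eq_printed}
R_{jj}+\sum_{i\in J}R_{i0}\le\Phi_j(J)+\Delta\cdot\mathbf 1\{J=\emptyset\}.
\end{equation}

\emph{Simultaneous encoding} \cite[Theorem 1, (4)--(15)]{zjc}. The law is
\eqref{eq_law} with $U_j$ and $V_j$ independent given $(S,Q)$. Let
$r(U_i)=R_{i0}$ and $r(V_j)=R_{jj}$. For $j=1,2$ and every subset $A$ of the
three symbols $U_j,V_j,U_k$ other than $\emptyset$ and $\{U_k\}$, the
inequality is
\begin{equation}\label{eq_sim}
\sum_{W\in A}r(W)\le\Delta+I(U_1,U_2;V_j|Q)+I(A;Y_j|A^c,Q)
-\sum_{W\in A}I(W;S|Q).
\end{equation}
For such a law,
\begin{align*}
\Delta+I(U_1,U_2;V_j|Q)&=I(U_j,V_j;U_k|Q)+I(U_j;V_j|Q),\\
I(V_j;S|Q)&=I(V_j;S|U_j,Q)+I(U_j;V_j|Q).
\end{align*}
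So the inequalities \eqref{eq_sim} with $V_j\in A$ are exactly \eqref{eq_sup},
that is, \eqref{eq_printed}. The remaining ones are additional bounds on
$R_{j0}$ and $R_{10}+R_{20}$.

\subsection{A Counterexample}
\begin{Theorem}\label{thm_counter}
Let $c>0$ and $0<t\le\min\{1,c\}$. There are a channel, a choice of auxiliary
variables with $\Delta=c$ that is admissible in both theorems of~\cite{zjc},
and a non-negative tuple with $R_{jj}=\Phi_j(\emptyset)+t$ for $j=1,2$, such
that \eqref{eq_sup} and \eqref{eq_sim} hold but
$(R_{10}+R_{11},R_{20}+R_{22})$ is not achievable.
\end{Theorem}
\begin{proof}
Take binary inputs, any state with $H(S)=c$, and
\[
Y_1=Y_2=(X_1\oplus X_2,\ S).
\]
Let $Q,V_1,V_2$ be constant. Let $U_j=(X_j,S)$, where $X_1,X_2$ are fair bits
independent of each other and of $S$. Then $\Delta=c$, and
\[
H(U_j|S)=1,\qquad H(U_j|U_k,Y_1)=0,\qquad H(U_1,U_2|Y_1)=1.
\]
Thus $\Phi_j(\emptyset)=0$, and $\Phi_j(J)=1$ for $J\ne\emptyset$. The
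additional bounds in \eqref{eq_sim} are $R_{j0}\le c+1-c=1$ and
$R_{10}+R_{20}\le c+(1+c)-2c=1$. All the inequalities therefore hold for
\[
R_{11}=R_{22}=t,\qquad R_{10}=R_{20}=(1-t)/2,
\]
whose sum is $1+t$.

For a fixed state sequence, however, the common output takes at most $2^n$
values, so at most $2^n$ message pairs are decoded correctly. Every code thus
succeeds with probability at most $2^n/(M_1M_2)$, and no sum rate above $1$ is
achievable.
\end{proof}

\begin{Remark}
The choice $c=t=1$ gives the pair $(1,1)$ mentioned in the Introduction. Since
$t$ may be arbitrarily small, the term $\Delta$ in \eqref{eq_printed} cannot be
replaced by $\lambda\Delta$ for any $\lambda>0$.
\end{Remark}

\begin{Remark}
The term enters \cite{zjc} through the estimates of $P(\xi_{31})$ and
$P(\xi_{31}')$. There the two transmitted public words are given the law
$p(u_1^n|q^n)p(u_2^n|q^n)$, although both were chosen to match the same state
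sequence. The Gaussian region in \cite[Theorem 3]{zjc} is an evaluation of
\eqref{eq_sim} and inherits the term. We treat only finite alphabets here.
\end{Remark}

\subsection{The Corrected Regions}
\begin{Corollary}\label{cor_zjc}
Theorems 1 and 2 of~\cite{zjc} hold when $\Delta$ is subtracted from the right
sides of their inequalities (4), (10) and (21), (25), respectively. These
inequalities then become
\[
R_{jj}\le a_j=I(V_j;U_k,Y_j|U_j,Q)-I(V_j;S|U_j,Q),\qquad j=1,2.
\]
More generally, for every tuple in either printed region, the pair
$R_j=(R_{j0}+\min\{R_{jj},a_j\})^+$, $j=1,2$, is achievable.
\end{Corollary}
\begin{proof}
A tuple in either printed region satisfies \eqref{eq_printed}. After $R_{jj}$
is replaced by $\min\{R_{jj},a_j\}$, it satisfies \eqref{eq_main}, and
Theorem~\ref{thm_main} applies.
\end{proof}

\begin{Remark}
In particular, the printed theorems are true whenever $\Delta=0$, and lowering
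each printed rate $R_j$ to $(R_j-\Delta)^+$ always gives an achievable pair.
The explicit region in \cite[Corollary 1]{zjc} is also achievable once its
$a_j$ is replaced by ours, because its inequalities then include those of
Corollary~\ref{cor_explicit}.
\end{Remark}

\section{Conclusion}\label{sec_conclusion}
We showed that the two regions of~\cite{zjc} for the DM interference channel
with state information are not achievable in general, and that both become
achievable when $I(U_1;U_2|Q)$ is removed from the two bounds on a single
private rate. One code serves both regions, and its error analysis reduces to
the single inequality \eqref{eq_bound} below.

\appendices
\section{Proof for Theorem~\ref{thm_main}}
Let $T(w)$ be independent exponential random variables of mean one, called
\emph{marks}, indexed by a finite set. Given a probability mass function $P$ on
this set, the \emph{winner under $P$} is the point $W$ of the support of $P$
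that minimizes $T(w)/P(w)$. Ties have probability zero and are broken by a
fixed rule. This is the sampling rule of~\cite{sfrl,pml}. We need three
elementary properties of it.

\begin{Lemma}\label{lem_race}
If $P(w)>0$, $w'\ne w$, and $\theta\ge0$, then
\begin{enumerate}
\item[(a)] $\Pr\{W=w\}=P(w)$;
\item[(b)] $\Pr\{T(w)>\theta\mid W=w\}=e^{-\theta/P(w)}$;
\item[(c)] $\Pr\{T(w')\le\theta\mid W=w\}\le\theta$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Given $T(w)=t$, the point $w$ wins when $T(\tilde w)>tP(\tilde w)/P(w)$ for all
$\tilde w\ne w$. Hence
\[
\Pr\{W=w,\ T(w)>\theta\}=\int_\theta^\infty e^{-t}\,e^{-t(1-P(w))/P(w)}\,dt
=P(w)\,e^{-\theta/P(w)},
\]
which gives (a) and (b). Given $T(w)=t$ and $W=w$, the mark $T(w')$ is an
exponential variable conditioned to exceed a constant. Its density is at most
$1$, which gives (c).
\end{proof}

Draw an i.i.d.\ sequence $Q^n$ as part of the codebook. Since all terminals
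know it, we may write $S$ for $(S,Q)$ and $Y_j$ for $(Y_j,Q)$, which removes
$Q$ from \eqref{eq_law} and \eqref{eq_phi}. Bold letters denote sequences of
length $n$, and $p$ also denotes the i.i.d.\ extension of the single-letter
law. Fix $\epsilon>0$ and set
\begin{align*}
M_j&=\big\lceil2^{n(R_{j0}+R_{jj}-4\epsilon)}\big\rceil,&
L_j&=\big\lceil2^{nR_{j0}}\big\rceil,\\
\alpha_j&=2^{-n(H(U_j|S)-\epsilon)},&
\beta_j&=2^{-n(H(V_j|U_j,S)-\epsilon)}/L_j.
\end{align*}

\emph{Codebook generation:} A \emph{public word} of user $j$ is any pair
$c=(l,\bu)\in[L_j]\times\mathcal U_j^n$. A \emph{private word} is any triple
$(m,c,\bv)$ with $m\in[M_j]$, $c$ a public word of user $j$, and
$\bv\in\mathcal V_j^n$. Give all words of both users independent marks. Call a
public word of user $j$ \emph{active} if its mark is at most $\alpha_j$, and a
private word active if its mark is at most $\beta_j$.

\emph{Encoding:} Encoder $j$ knows $m_j$ and $\bs$. For each $l\in[L_j]$, it
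finds the winner $(l,\bu_j(l))$ among the public words with index $l$, under
$p(\bu_j|\bs)$. Among the private words with message $m_j$, it then finds the
winner under the law that gives
\[
\big(m_j,(l,\bu_j(l)),\bv_j\big)\quad\text{the mass}\quad
p(\bv_j|\bu_j(l),\bs)/L_j .
\]
Write this winner as $(m_j,c_j,\bv_j)$ with $c_j=(l_j,\bu_j)$. The encoder
sends $\bx_j=F_j(\bu_j,\bv_j,\bs)$, computed letter by letter.

\emph{Decoding:} A \emph{candidate} for decoder $1$ is a tuple
$(m',c_1',c_2',\bv')$, where $c_i'=(l_i',\bu_i')$ is a public word of user $i$
and $(m',c_1',\bv')$ is a private word of user $1$. It is active if these three
words are active. The decoder outputs the message of an active candidate that
maximizes $p(\bu_1',\bu_2',\bv'|\by_1)$, and outputs $1$ if no candidate is
active. Decoder $2$ is symmetric.

\emph{Analysis of probability of error:} Fix the messages $m_1,m_2$ and
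consider decoder $1$. Let $Z$ collect the state, the selected words, and the
output, and let $z=(\bs,c_1,\bv_1,c_2,\bv_2,\by_1)$ be one of its possible
values. Let $\mathcal T$ consist of all marks except those of the private words
carrying the two sent messages. Applying Lemma~\ref{lem_race}(a) to the two
private selections gives
\begin{equation}\label{eq_factor}
\Pr\{Z=z\mid\mathcal T\}=p(\bs)\,p(\by_1|\bx_1,\bx_2,\bs)
\prod_{j=1}^2\mathbf 1_{E_j}\,\frac{p(\bv_j|\bu_j,\bs)}{L_j},
\end{equation}
where $E_j$ is the event that $c_j$ wins, under $p(\cdot|\bs)$, among the
public words of user $j$ with index $l_j$. This identity has two consequences.
\begin{itemize}
\item[(i)] The events $E_1,E_2$ are independent, with
$\Pr(E_j)=p(\bu_j|\bs)$. Averaging \eqref{eq_factor} and summing over $l_1,l_2$
shows that the sequences in $Z$ have exactly the i.i.d.\ law $p$.
\item[(ii)] By Bayes' rule, the law of $\mathcal T$ given $Z=z$ is its law
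given $E_1\cap E_2$. So the public marks of user $1$, the public marks of
user $2$, and the private marks in $\mathcal T$ remain three independent
families. Lemma~\ref{lem_race} applies to the public marks of user $j$ with
index $l_j$, and every other mark in $\mathcal T$ keeps its exponential law.
\end{itemize}

Condition on $Z=z$. Call a candidate a \emph{rival} if $m'\ne m_1$ and
\[
p(\bu_1',\bu_2',\bv'|\by_1)\ge p(\bu_1,\bu_2,\bv_1|\by_1).
\]
The decoder can err only if the true candidate $(m_1,c_1,c_2,\bv_1)$ is
inactive or some rival is active.

The first possibility is covered by Lemma~\ref{lem_race}(b). For $c_1$ and
$c_2$, it applies by (ii). For $(m_1,c_1,\bv_1)$, it applies because, given
$\mathcal T$ and the state, $Z$ depends on the private marks of user $1$ with
message $m_1$ only through their winner.

For the second possibility, group the rivals by $J=\{i:c_i'\ne c_i\}$. A rival
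in group $J$ has $\bu'_{J^c}=\bu_{J^c}$, and therefore
\[
p(\bv',\bu_J'|\bu_{J^c},\by_1)\ge\pi_J:=p(\bv_1,\bu_J|\bu_{J^c},\by_1)>0 .
\]
Since probabilities sum to one, at most $1/\pi_J$ values of $(\bv',\bu_J')$
qualify. The group thus has at most $(M_1-1)\pi_J^{-1}\prod_{i\in J}L_i$
members. By (ii) and Lemma~\ref{lem_race}(c), each member is active with
probability at most $\beta_1\prod_{i\in J}\alpha_i$. The union bound now yields
\begin{multline}\label{eq_bound}
\Pr\{\hat m_1\ne m_1\mid Z=z\}\le
\sum_{j=1}^2\exp\Big(-\frac{\alpha_j}{p(\bu_j|\bs)}\Big)
+\exp\Big(-\frac{L_1\beta_1}{p(\bv_1|\bu_1,\bs)}\Big)\\
+\sum_{J\subseteq\{1,2\}}
\frac{(M_1-1)\,\beta_1\prod_{i\in J}L_i\alpha_i}
{p(\bv_1,\bu_J|\bu_{J^c},\by_1)} .
\end{multline}

By (i) and the weak law of large numbers, with probability tending to one, each
of the seven denominators in \eqref{eq_bound} lies within a factor
$2^{n\epsilon/2}$ of $2^{-nH}$, where $H$ is the corresponding conditional
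entropy. In that case, each of the three exponential terms is at most
$\exp(-2^{n\epsilon/2})$. Also, $M_1-1\le2^{n(R_{10}+R_{11}-4\epsilon)}$ and
$2^{nR_{i0}}\le L_i\le2\cdot2^{nR_{i0}}$. By \eqref{eq_main}, the term indexed
by $J$ is then at most
\[
4\cdot2^{\,n\left(R_{11}+\sum_{i\in J}R_{i0}-\Phi_1(J)\right)}\cdot
2^{\,n\epsilon\left(-4+1+|J|+\frac12\right)}\le4\cdot2^{-n\epsilon/2}.
\]

Hence the error probability of decoder $1$ tends to zero, uniformly in the
messages, and by symmetry so does that of decoder $2$. For each $n$, fix values
of the marks and of $Q^n$ for which the error probability is at most its mean.
This gives deterministic codes with vanishing error probability and
$\frac1n\log M_j\ge(R_{j0}+R_{jj})^+-4\epsilon$. Since $\epsilon>0$ is
arbitrary, the theorem follows. \hfill$\square$

\end{document}
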